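# Intrinsic Dimension from Subsamples of Bounded Size: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor methods underestimate a large intrinsic dimension $d$. One remedy is to evaluate them on subsamples and extrapolate, but it has not been known when this can avoid a sample size exponential in $d$. In this paper we answer the question for unknown linear mixtures of nonlinear features whose dependence follows an unknown graph of bounded degree. Suppose that the graphs are hyperfinite, as paths, grids and planar meshes are. Then, for every $\epsilon$, one fixed polynomial in the distances among a fixed number of points has expectation within $\epsilon d$ of $d$, however large $d$ is. This gives an estimator with polynomial sample size and running time. Every other family of graphs carries flat tori whose dimensions differ by an arbitrarily large factor, while their neighborhoods have asymptotically the same law at all polynomial sample sizes. On expanders the agreement persists up to exponential sizes.

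**Keywords:** Intrinsic dimension estimation, subsample extrapolation, hyperfinite graphs.

## 1 Introduction

Images, long sequences and multichannel recordings may have far fewer degrees of freedom than coordinates. Their intrinsic dimension $d$ nevertheless grows with the size of the signal, so the dependence of an estimator's cost on $d$ is decisive.

Among *global* methods, principal component analysis finds only the dimension of the linear span. The full correlation integral [12] works with few points, but it is designed for nearly flat data. Finite sample guarantees on nonlinear manifolds are available for estimators based on traveling salesman paths [18] and on Wasserstein distances [5]. They require exponentially many points.

*Local* methods average a function of the distances [13,20], or of the distances and angles [8], in the neighborhood of each point. Their negative bias is usually attributed to the exponential sample requirement of Eckmann and Ruelle [10], although that argument assumes a volume law which need not hold [4]. Several corrections have been proposed, including calibration on synthetic data [6]. In the algorithm IDEA, Rozza et al. [22] compute a local estimate on subsamples of several sizes and extrapolate the resulting trend curve, leaving the theory of this step open. Recent corrections [7,9] rest on expansions that become valid once neighborhoods are small. They do not tell us whether subsamples of feasible size determine a large dimension.

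In this work we characterize when they do, for signals with local dependence. The criterion is hyperfiniteness [11]: the dependency graph must break into bounded pieces after a small fraction of its vertices is removed. When it holds, subsamples of *bounded* size suffice. When it fails, the trend curves of all bounded statistics of a fixed number of neighbors are insufficient at every polynomial sample size. To our knowledge, the positive part is the first guarantee of arbitrary relative accuracy, in time polynomial in $d$, for a nonparametric class of nonlinear manifolds. The estimator sees only distances, and knows neither the graph nor the coordinates in which the dependence is local.

Several ideas come from elsewhere. We use the relation between dimension and denoising [17,24], the restriction to denoisers of low degree [23], and the estimation of a regression risk through a polynomial approximation of an inverse matrix [19]. Our counterexamples are sparse codes [15], in the spirit of Bartholdi's linear cellular automata on nonamenable groups [3]. Hyperfiniteness has a similar role in property testing [21], where the graph itself is observed.

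Section 2 states the dichotomy and constructs the estimator, Section 3 proves the negative part, and Section 4 discusses what remains open.

## 2 The Algorithm

We first give the model and the main theorem (Section 2.1). We then build a base statistic (Section 2.2) and correct it for the unknown linear map (Section 2.3).

### 2.1 Theoretical Results

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, $H$ for entropy, $I$ for mutual information, and $\kappa_r$ for the cumulant tensor of order $r$. The constants $C,c>0$ never depend on the size of the graph or on the ambient dimension.

Let $\mathcal G$ be a family of finite graphs with degrees at most $\Delta$, and let $K\ge2$ be an integer. Take a graph in $\mathcal G$ with vertex set $V$, put $m=|V|$, and attach $K$ real random features to each vertex. They form a vector $\phi\in\mathbb R^q$ with $q=Km$. The distance between two features is the graph distance between their vertices.

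The class $\mathcal P(\mathcal G,K)$ consists of the laws of $X=A\phi+x_0\in\mathbb R^D$, with $D$ arbitrary, under the following conditions.

- **(H1) Local dependence.** For every $R\ge K$, we have $I(\phi_{V_1};\phi_{V_2})\le K|V_1|/R$ whenever $\operatorname{dist}(V_1,V_2)>R$. Moreover, $\sum_{j:\operatorname{dist}(i,j)>R}|\operatorname{Cov}(\phi_i,\phi_j)|\le K/R$ for every $i$.
- **(H2) Moments.** For every $i$ and $r\ge2$, we have $\mathbb Ee^{\phi_i^2/K}\le K$ and $\sum_{i_2,\dots,i_r}|\kappa_r(\phi)_{i\,i_2\dots i_r}|\le K^{r^2}$.
- **(H3) Conditioning.** For all $x$, we have $|x|/K\le|Ax|\le K|x|$.
- **(H4) Dimension.** There is $d\ge m/K$ such that $\big|H(\lfloor t\phi\rfloor)-d\log t\big|\le Km$ for all $t\ge1$, the floor being taken coordinatewise.

Padding with zero coordinates allows $K$ to be increased. Conditions (H1) and (H2) hold, for a suitable $K$, for uniformly sub-Gaussian features with a bounded range of dependence. Indeed, a cumulant of order $r$ then vanishes unless all its indices are within distance $Cr$ of each other.

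The number $d$ is the information dimension of $X$, and (H4) says that it is visible at scales independent of $m$. An integer variable with second moment $v$ has entropy at most $C+\frac12\log(1+v)$. Applied to the coordinates of $\lfloor U\rfloor-\lfloor U'\rfloor$, for random $U,U'\in\mathbb R^q$, this gives

$$H(\lfloor U\rfloor\mid U')\le Cq+\frac q2\log\Big(1+\frac{\mathbb E|U-U'|^2}{q}\Big).\tag{1}$$

Hence $d\le Km$. It also follows that a Lipschitz map between spaces of dimension $O(m)$ increases $H(\lfloor t\,\cdot\rfloor)$ by at most $Cm$.

For a typical example, take independent variables $(Z_v)_{v\in V}$ in $[0,1]$ with bounded densities. Let each feature be a bounded function of the variables within a fixed distance, and suppose that $Z\mapsto\phi$ is bi-Lipschitz. Then $X$ lies on a manifold of dimension $d=m$, and its law belongs to the class. The nonlinearities may be strong, and may differ from vertex to vertex.

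The family $\mathcal G$ is *hyperfinite* if for every $\delta>0$ there is $\beta$ such that, in each graph of $\mathcal G$, the removal of some set of at most $\delta m$ vertices leaves components of size at most $\beta$. Grids of any fixed dimension are hyperfinite. So are bounded degree graphs with an excluded minor, by repeated use of the separator theorem [1].

Finally, let $X_1,\dots,X_n$ be independent with law $\mu$, and let $2\le J\le n$. Keep $X_1$ and its $J-1$ nearest neighbors, listed by index, and denote by $\nu_{n,J}(\mu)$ the law of their squared mutual distances. The expected trend curve of a local statistic $h$ is $n\mapsto\int h\,d\nu_{n,J}(\mu)$. This covers the distance ratios of IDEA as well as angles.

**Theorem 1.** *Let $\mathcal G$ be a family of finite graphs with degrees at most $\Delta$.*

*(a) Suppose that $\mathcal G$ is hyperfinite. For every $K$ and $\epsilon>0$ there are an integer $J$ and a polynomial $h$ in the squared distances among $J$ points such that, for every law in $\mathcal P(\mathcal G,K)$,*

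$$|\mathbb E\,h(X_1,\dots,X_J)-d|\le\epsilon d.$$

*(b) Suppose that $\mathcal G$ is not hyperfinite. For every $\alpha>1$ there are $K$ and a sequence of pairs $\mu,\mu'\in\mathcal P(\mathcal G,K)$, uniform on flat tori of dimensions $d\to\infty$ and $d'\ge\alpha d$, such that for all fixed $J$ and $a>0$,*

$$\max_{J\le n\le d^a}\operatorname{TV}\big(\nu_{n,J}(\mu),\nu_{n,J}(\mu')\big)=O(d^{-a}).$$

*(c) If $\mathcal G$ contains a sequence of expanders, these pairs can be chosen so that, for every $J$ and some $c=c(J)>0$, the maximum over $J\le n\le e^{cd}$ is $O(e^{-cd})$.*

The tori in (b) have diameter $O(\sqrt d)$, so the two expectations of any fixed polynomial differ by $o(1)$. Therefore **the conclusion of (a) holds if and only if $\mathcal G$ is hyperfinite.**

### 2.2 The Base Algorithm

Only distances will be used, so we may identify the range of $A$ isometrically with $\mathbb R^q$ and take $x_0=0$. Thus $A$ is square and invertible.

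For a random vector $U$ with finite variance, put $Y=\sqrt s\,U+\xi$, where $\xi$ is an independent standard Gaussian. Let $\operatorname{mmse}(U,s)=\mathbb E|U-\mathbb E[U\mid Y]|^2$. The identity of Guo, Shamai and Verdú [17] states that

$$\int_0^S\operatorname{mmse}(U,s)\,ds=2I(U;\sqrt S\,U+\xi).\tag{2}$$

We also need to compare channels. Let $T,T_0$ be invertible with $T_0^\top T_0\preceq T^\top T$, so that $Q=T_0T^{-1}$ has norm at most one. From $Y=\sqrt s\,T\phi+\xi$ and an independent standard Gaussian $\xi'$ we can form

$$Y_0=QY+(\mathrm{Id}-QQ^\top)^{1/2}\xi'=\sqrt s\,T_0\phi+\xi'',\tag{3}$$

where $\xi''$ is standard Gaussian and independent of $\phi$.

**Lemma 1.** *If the singular values of $T$ lie in $[1/\tau,\tau]$ and $S\ge\tau^2$, then, with $C=C(K)$,*

$$\Big|\int_0^S\operatorname{mmse}(T\phi,s)\,ds-d\log S\Big|\le Cm(1+\log\tau).$$

*Proof.* For $t\ge1$ let $\bar\phi=\lfloor t\phi\rfloor$ and $Y=t\phi+\xi$. Then

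$$I(\phi;Y)=H(\bar\phi)-H(\bar\phi\mid Y)+I(\phi;Y\mid\bar\phi).$$

The conditional entropy is at most $Cq$ by (1). The last term is at most $q/2$, because given $\bar\phi$ the vector $t\phi$ lies in a unit cube. So (H4) gives $|I(\phi;Y)-d\log t|\le Cm$. By (3), $I(\phi;\sqrt S\,T\phi+\xi)$ lies between the values of $I(\phi;Y)$ at $t=\sqrt S/\tau$ and at $t=\sqrt S\,\tau$. Now apply (2). $\square$

The optimal denoiser is unknown, so we replace it by a penalized polynomial. For a polynomial map $g:\mathbb R^q\to\mathbb R^q$ of degree at most $k$, put

$$c_j(g)=\frac1{j!}\,\mathbb E\,D^jg(Y),\qquad \mathcal N(g)=\sum_{j=1}^k|c_j(g)|^2.$$

For $\rho>0$ define

$$\mathcal L(U,s)=\min_{\deg g\le k}\big\{\mathbb E|U-g(Y)|^2+\rho\,\mathcal N(g)\big\}\ \ge\ \operatorname{mmse}(U,s).\tag{4}$$

This risk can be read from small subsamples without ever computing the minimizer.

**Lemma 2.** *Fix $K,k,\rho,S$ and a real polynomial $P$. There are $J$ and a polynomial $h$ in the squared distances among $J$ points such that, under (H2) and (H3), with $\Sigma=\operatorname{Cov}X$,*

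$$\Big|\mathbb E\,h(X_1,\dots,X_J)-\int_0^S\mathcal L(P(\Sigma)X,s)\,ds\Big|\le m.$$

*Proof.* Put $U=P(\Sigma)X$. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. By (H2), all absolute row and column sums of a flattening of $\kappa_r(\phi)$ are at most $K^{r^2}$, and hence so is its norm. In particular $\|\Sigma\|$ and $\|P(\Sigma)A\|$ are bounded. So the flattenings of $\kappa_r(U)$ have bounded norm for $2\le r\le2k$.

Define the Appell tensors $W_j$ (see [16]) by

$$e^{\langle u,y\rangle-\Lambda(u)}=\sum_{j\ge0}\frac{\langle W_j(y),u^{\otimes j}\rangle}{j!},\qquad\Lambda(u)=\log\mathbb Ee^{\langle u,Y\rangle}.$$

The expansion $g=\sum_{j\ge0}c_j(g)W_j$ holds for $g(y)=e^{\langle u,y\rangle}$, and so for polynomials by differentiation in $u$. It is the only expansion with symmetric coefficients, since $W_j$ has leading term $y^{\otimes j}$. Nonsymmetric coefficients would only increase the penalty.

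Let $W=(W_1(Y),\dots,W_k(Y))$, which has mean zero, and put $M=\mathbb EWW^\top$ and $B=\mathbb EWU^\top$. Problem (4) is a ridge regression on $W$, so

$$\mathcal L(U,s)=\operatorname{tr}\kappa_2(U)-\operatorname{tr}B^\top(M+\rho)^{-1}B.$$

The generating function shows that the $j$-th block of $B$ is $s^{j/2}\kappa_{j+1}(U)$. The blocks of $M$ are generated by $\exp(\Lambda(u+v)-\Lambda(u)-\Lambda(v))$. Thus $M_{ij}$ is a sum over the partitions of its $i+j$ indices in which every part contains both a row index and a column index. A part of size $r$ contributes the factor

$$\kappa_r(Y)=s^{r/2}\kappa_r(U)+\mathbf 1_{r=2}\,\mathrm{Id}.$$

Up to permutations of the factors, each term is a tensor product of flattenings. Therefore $\|M\|,\|B\|\le C$ for $s\le S$. Since $B$ has $q$ columns, $|B|^2\le C^2q$.

Choose a polynomial $\pi$ within $1/(KSC^2)$ of $1/(x+\rho)$ on $[0,C]$. Then

$$F=\int_0^S\big(\operatorname{tr}\kappa_2(U)-\operatorname{tr}B^\top\pi(M)B\big)\,ds$$

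differs from $\int_0^S\mathcal L(U,s)\,ds$ by at most $m$.

In $\operatorname{tr}B^\top M^lB$, each factor $\mathrm{Id}$ passes an index from the left side of one copy of $M$ to its right side. These factors cannot form a closed loop, so $\operatorname{tr}\mathrm{Id}=q$ never appears. Moreover, $\kappa_r(U)$ is $\kappa_r(X)$ with $P(\kappa_2(X))$ applied to each index. Hence $F$ is a finite linear combination of complete contractions of cumulant tensors of $X$ of orders at least two. Its coefficients depend on neither $q$ nor the law.

These cumulants are unchanged when $X$ is replaced by $X-X_1$, conditionally on an independent copy $X_1$. Expand them into products of moment tensors, and represent each moment by its own further copy $X_a$. Every contraction becomes the expectation of a product of terms $\langle X_a-X_1,X_b-X_1\rangle$. These terms are linear in the squared distances, and only boundedly many copies occur. $\square$

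Hyperfiniteness makes polynomial denoisers nearly optimal. We say that a matrix has *bandwidth* $R_0$ if its entries vanish between features at distance greater than $R_0$.

**Lemma 3.** *Let $\mathcal G$ be hyperfinite, and fix $K,R_0,\tau,S,\delta$. There are $k$ and $C$ with the following property. If $U=T_0\phi$, where $T_0$ has bandwidth $R_0$ and norm at most $\tau$, then there are polynomial maps $g_s$, $0\le s\le S$, of degree at most $k$ with*

$$\mathcal N(g_s)\le Cm,\qquad\int_0^S\mathbb E\big|g_s(Y)-\mathbb E[U\mid Y]\big|^2ds\le\delta m.$$

*Proof.* The coordinates of $U$ are uniformly sub-Gaussian. Fix $R\ge K+2R_0$ and $\eta>0$. Since degrees are bounded, there is a set of vertices whose $R$-neighborhood has at most $\eta m$ elements and whose removal leaves components of bounded size. Remove this whole neighborhood, and call what remains of each component a *block*. Distinct blocks are at distance greater than $2R$.

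Order the blocks, and let $U_b,Y_b$ be the parts of $U,Y$ in block $b$. The vector $U_b$ depends only on features within distance $R_0$ of $b$. The chain rule, data processing and (H1) give

$$\sum_bI(U_b;Y_b)-I(U;Y)\le\sum_bI\big(Y_b;(Y_{b'})_{b'<b}\big)\le\sum_bI\big(U_b;(U_{b'})_{b'<b}\big)\le\frac{Cm}R.$$

Let $\tilde U$ equal $\mathbb E[U_b\mid Y_b]$ on each block and $\mathbb EU$ elsewhere. Its risk is at most $\sum_b\operatorname{mmse}(U_b,s)+C\eta m$. By orthogonality and (2),

$$\int_0^S\mathbb E\big|\tilde U-\mathbb E[U\mid Y]\big|^2ds\le Cm(1/R+S\eta).$$

This $C$ does not depend on $R$ or $\eta$, so we can choose them to make the bound at most $\delta m/4$. The bound on the block size is now fixed.

It remains to approximate $f_b(y)=\mathbb E[U_b\mid Y_b=y]$. All the following bounds are uniform in $b$, in $s\le S$ and in the law. The density of $Y_b$ is at most $Ce^{-c|y|^2}$, and $\mathbb E|f_b(Y_b)|^4\le C$. Multiplication by a fixed smooth cutoff, equal to one on a large ball, therefore changes $f_b$ arbitrarily little in mean square.

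In Bayes' formula for $f_b$, the numerator and denominator are bounded and Lipschitz, and the denominator is bounded below on compact sets. By the Arzelà–Ascoli theorem, the truncated functions form a precompact subset of $L^2(e^{-c|y|^2}dy)$, where polynomials are dense. So one finite list of polynomials approximates every $f_b$ with mean square error at most $\delta/(4S)$.

Define $g_s$ by the first suitable polynomial on each block, and by $\mathbb EU$ elsewhere. The error bound follows. For $j\ge1$, the tensors $c_j(g_s)$ are block diagonal with bounded entries, so $\mathcal N(g_s)\le Cm$. $\square$

### 2.3 Correction for the Unknown Linear Map

Lemma 3 does not apply to $X$, because $A$ destroys locality. Regularized whitening nearly restores it, except along covariance eigenvalues close to the regularization level. We average over well separated levels, so that each eigenvalue interferes at most once.

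*Proof of Theorem 1(a).* Let $\Gamma=\operatorname{Cov}\phi$, with eigenvalues $\gamma_i\in[0,K^4]$, so that $\Sigma=A\Gamma A^\top$ has norm at most $K^6$. Fix an integer $\ell\ge2$ and a number $0<\lambda\le\min\{\lambda_0,\ell^{-2}\}$, where $\lambda_0=\lambda_0(K)$ is small. Put $S=\lambda^{-\ell}$. In the displayed formulas of this proof, $C$ depends only on $K$.

Choose a polynomial $P$ with $1\le(x+\lambda)P(x)^2\le1+1/S$ on $[0,K^6]$. Put $T=P(\Sigma)A$, so that $P(\Sigma)X=T\phi$. The identity

$$A^\top(\Sigma+\lambda)^{-1}A=\big(\Gamma+\lambda(A^\top A)^{-1}\big)^{-1}$$

and (H3) give

$$(\Gamma+K^2\lambda)^{-1}\preceq T^\top T\preceq(1+1/S)(\Gamma+\lambda/K^2)^{-1}.\tag{5}$$

There is also a symmetric $T_0$, with bandwidth bounded in terms of $K,\ell,\lambda$, such that

$$(1-1/S)(\Gamma+K^2\lambda)^{-1}\preceq T_0^2\preceq(\Gamma+K^2\lambda)^{-1}.\tag{6}$$

To obtain it, approximate $(1-\frac1{2S})^{1/2}(\Gamma+K^2\lambda)^{-1/2}$ in norm by a polynomial in $\Gamma$. Then delete the entries of $\Gamma$ at distance greater than a large $R$. By (H1), this changes $\Gamma$ by at most $K/R$ in norm. The matrix $T_0$ is used only in the analysis. For small $\lambda_0$, the singular values of $T$ and $T_0$ lie in $[\lambda,1/\lambda]$.

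Apply Lemma 3 to $T_0\phi$ with $\delta=\lambda^4$, obtaining $k$ and $g_s$. By (5) and (6) we may use (3). Define

$$g(y)=Q^{-1}\,\mathbb E_{\xi'}\,g_s\big(Qy+(\mathrm{Id}-QQ^\top)^{1/2}\xi'\big).$$

This polynomial has degree at most $k$, and $c_j(g)=Q^{-1}c_j(g_s)Q^{\otimes j}$. Since $\|Q\|\le1$ and $\|Q^{-1}\|\le\lambda^{-2}$, we can fix $\rho>0$, independently of the law, so that $S\rho\,\mathcal N(g)\le m$.

Let $\mathcal E_s=\mathbb E\operatorname{Cov}(\phi\mid Y_0)$. Jensen's inequality and orthogonality give

$$\mathbb E|T\phi-g(Y)|^2\le\operatorname{tr}(T^\top T\mathcal E_s)+\lambda^{-4}\,\mathbb E\big|g_s(Y_0)-\mathbb E[T_0\phi\mid Y_0]\big|^2.$$

Since $\operatorname{tr}(T_0^2\mathcal E_s)=\operatorname{mmse}(T_0\phi,s)$, we obtain

$$\int_0^S\operatorname{mmse}(T\phi,s)\,ds\le\int_0^S\mathcal L(T\phi,s)\,ds\le\int_0^S\operatorname{mmse}(T_0\phi,s)\,ds+\mathcal R+2m,\tag{7}$$

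where $\mathcal R=\int_0^S\operatorname{tr}\big((T^\top T-T_0^2)\mathcal E_s\big)\,ds$.

To bound $\mathcal R$, work in an eigenbasis of $\Gamma$ and put $u_i=\gamma_i/(\gamma_i+\lambda)$. By (5) and (6),

$$T^\top T-T_0^2\preceq C\operatorname{diag}\Big(\frac{1/S+1-u_i}{\gamma_i+\lambda}\Big).$$

Comparison with the estimators $\mathbb E\phi$ and $T_0^{-1}Y_0/\sqrt s$ gives $(\mathcal E_s)_{ii}\le\min\{\gamma_i,\,C(\gamma_i+\lambda)/s\}$. Integrating in $s$,

$$\mathcal R\le Cm+C\sum_i(1-u_i)\min\{Su_i,\,2\log S\}.$$

A summand is at most $1$ when $\gamma_i\le\lambda^{\ell+1}$. It is at most $2\lambda^{1/2}\log S\le(2/\ell)\log S$ when $\gamma_i\ge\lambda^{1/2}$. Each remaining summand is at most $2\log S$, and their number is

$$n_\lambda=\#\{i:\lambda^{\ell+1}<\gamma_i<\lambda^{1/2}\}.$$

Apply Lemma 1 to both ends of (7), and Lemma 2 to the middle term. After division by $\log S=\ell\log(1/\lambda)$, we have a polynomial $h_\lambda$, independent of the law, with

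$$|\mathbb Eh_\lambda-d|\le Cm/\ell+Cn_\lambda.$$

Finally, choose an admissible $\lambda_1$ and put $\lambda_{j+1}=\lambda_j^{2\ell+2}$. The intervals defining $n_{\lambda_1},\dots,n_{\lambda_\ell}$ are disjoint, so these counts sum to at most $q$. The average $h$ of $h_{\lambda_1},\dots,h_{\lambda_\ell}$ therefore satisfies $|\mathbb Eh-d|\le Cm/\ell\le CKd/\ell$. Take $\ell\ge CK/\epsilon$. $\square$

The algorithm splits the $N$ sample points into disjoint groups of $J$ and returns the average $\hat d$ of $h$ over the groups.

**Corollary 1.** *Let $\mathcal G$ be hyperfinite. There is $C=C(\mathcal G,K,\epsilon)$ such that, for every law in $\mathcal P(\mathcal G,K)$ and every $N\ge Cd^C$, we have $|\hat d-d|\le2\epsilon d$ with probability at least $0.99$. The computation takes $O(ND)$ arithmetic operations.*

*Proof.* By (H2) and (H3), $\mathbb E|X_1-X_2|^{2j}\le C_jm^j$. Hence $\operatorname{Var}h\le Cd^{2\deg h}$, and Chebyshev's inequality applies. $\square$

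The guarantee tolerates noise. The proof uses (H4) only for $t\le t_0(\mathcal G,K,\epsilon)$. By (1), noise of mean square at most $t_0^{-2}$ per feature changes these entropies by at most $Cm$. After enlarging $K$, the algorithm therefore estimates the noiseless dimension, provided that the noisy features satisfy (H1) and (H2).

If $\Gamma\succeq\mathrm{Id}/K$, then $A$ may be any injective matrix. It suffices to whiten with the empirical covariance of a separate sample of polynomial size. The whitened matrix $A'$ satisfies $A'^\top A'=\hat\Gamma^{-1}$, and with high probability the empirical covariance $\hat\Gamma$ of $\phi$ is within a factor two of $\Gamma$.

## 3 Limits of Subsample Extrapolation

We now construct the two datasets of Theorem 1(b,c) (Section 3.1) and compare their neighborhoods (Section 3.2).

### 3.1 Dataset Description

Suppose that $\mathcal G$ is not hyperfinite. Then there is $\delta\in(0,1)$ such that, for every $\beta$, some graph of $\mathcal G$ cannot be cut into components of size at most $\beta$ by removing at most $2\delta m$ vertices. In particular $m>\beta$.

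Start with $V^*=V$. As long as some nonempty $F\subset V^*$ with $|F|\le\beta$ has fewer than $\delta|F|$ neighbors in $V^*\setminus F$, mark these neighbors and remove both them and $F$ from $V^*$. At most $\delta m$ vertices are marked. Deleting the marked vertices and the final set $V^*$ leaves components of size at most $\beta$. Hence $|V^*|\ge\delta m$.

By the stopping rule, the $R$-neighborhood within $V^*$ of any $F\subset V^*$ satisfies

$$|N_R(F)|\ge\min\{\beta,(1+\delta)^R|F|\}.\tag{8}$$

In a sequence of expanders, $m\to\infty$ and every set $F$ with $|F|\le m/2$ has at least $\delta|F|$ outside neighbors. In that case (8) holds with $V^*=V$ and $\beta=\lfloor m/2\rfloor$.

Put $L=\lceil2\alpha/\delta\rceil$, and fix $R$ with $(1+\delta)^R\ge2L$.

**Lemma 4.** *There is an integer matrix $\Psi$, with rows indexed by $V^*\times\{1,\dots,L\}$ and columns by $V^*$, such that row $(v,j)$ is supported in $N_R(v)$ and any set of at most $\beta/4$ rows is linearly independent. Its entries are bounded independently of $m$ and $\beta$.*

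*Proof.* Call two rows adjacent if their prescribed supports meet. The degrees of this graph are bounded by a constant $\Delta'\ge2$. Fix a prime $p\ge6\Delta'^2$, and choose all permitted entries independently and uniformly in $\mathbb F_p$.

For a connected set $F$ of $s\le\beta/4$ rows, let $E_F$ be the event that these rows satisfy a linear relation with all coefficients nonzero. By (8), their prescribed supports cover at least $2s$ columns. Each of the at most $p^s$ relations therefore holds with probability at most $p^{-2s}$, and $\Pr(E_F)\le p^{-s}$.

The event $E_F$ is independent of the family of events on sets disjoint from $F$. By the Lovász local lemma [2, Lemma 5.1.1], all the events can be avoided if there are $x_F\in(0,1)$ with

$$\Pr(E_F)\le x_F\prod_{F'\cap F\ne\emptyset}(1-x_{F'}).$$

Take $x_F=(2/p)^{|F|}$. A row lies in at most $\Delta'^{2s}$ connected sets of size $s$, so the weights of the sets containing it sum to at most $\sum_{s\ge1}3^{-s}=1/2$. The product is thus at least $2^{-|F|}$, as required.

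A minimal dependent set of rows is connected and has a relation with all coefficients nonzero. So we obtain the required independence over $\mathbb F_p$. Lifting the entries to $\{0,\dots,p-1\}$ gives it over $\mathbb Q$. $\square$

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Take independent uniform $\omega\in\mathbb T^V$ and $z\in\mathbb T^{V^*}$, and put $\theta=\Psi z$. Every set of at most $\beta/4$ coordinates of $\theta$ is independent and uniform, since by Lemma 4 all its nontrivial characters have mean zero.

Attach to $v$ the real and imaginary parts of $e^{i\omega_v}$ and, if $v\in V^*$, those of $e^{i\theta_{v,1}},\dots,e^{i\theta_{v,L}}$. Let $\mu$ be the law of this feature vector, with $A=\mathrm{Id}$. Define $\mu'$ in the same way, but with all coordinates of $\theta$ independent and uniform.

Both laws are uniform on flat tori, of dimensions

$$d=m+\operatorname{rank}\Psi\in[m,2m],\qquad d'=m+L|V^*|\ge\alpha d.$$

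These tori are smooth, locally isometric images of Euclidean spaces, as in the model of [22]. The features are bounded and have dependence range at most $2R$, so (H1)–(H3) hold.

To check (H4) for $\mu$, retain a maximal independent set of columns of $\Psi$. This changes neither the subtorus nor its uniform law. So $\mu$ is a $C$-Lipschitz image of the uniform law on $[0,2\pi)^d$, which gives $H(\lfloor t\phi\rfloor)\le d\log t+Cm$. Conversely, $\omega$ and a maximal independent set of rows provide $d$ independent uniform points on circles, each with quantized entropy at least $\log t-C$. The same argument applies to $\mu'$. Thus both laws belong to $\mathcal P(\mathcal G,K)$, with $K$ independent of $\beta$.

### 3.2 Comparison Results

Fix $J$. The constants below may depend on $J$, but not on $m$, $\beta$ or $k$.

**Lemma 5.** *For all large $m$ and all integers $1\le k\le\beta/4$,*

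$$\operatorname{TV}\big(\nu_{J,J}(\mu),\nu_{J,J}(\mu')\big)\le Cm^{J^2}(Ck/m)^{k/2}.$$

*Proof.* A circle on which the $J$ points have angles $t_1,\dots,t_J$ contributes the vector $\sigma(t)=(2-2\cos(t_a-t_b))_{a<b}$ to the squared distances. Let $\chi$ be the characteristic function of $\sigma(t)$ for uniform $t\in\mathbb T^J$. We first show that

$$|\chi(y)|\le(1+c|y|^2)^{-1/4}.\tag{9}$$

Near zero this holds because $\sigma$ has nonsingular covariance, the cosines being orthogonal. For $y\ne0$ we have $|\chi(y)|<1$, since $\langle y,\sigma\rangle$ is continuous and nonconstant on a connected space.

For large $y$, choose the pair $a,b$ maximizing $|y_{ab}|$. Integration in $t_a$ gives the Bessel function of order zero at $x=2|y_{ab}e^{it_b}+w|$, where $w$ depends on neither $t_a$ nor $t_b$. Its modulus is at most $x^{-1/2}$, and $x\ge2|y_{ab}||\sin(t_b-\arg w)|$. Integration in $t_b$ now gives $|\chi(y)|\le C|y|^{-1/2}$. This proves (9).

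The two distance vectors have characteristic functions $\chi^mf$ and $\chi^m\tilde f$. Here $\chi^m$ comes from $\omega$, while $f$ and $\tilde f$ come from the two versions of $\theta$. In either model, let $Z_y$ be the sum of $\langle y,\sigma\rangle$ over the circles of $\theta$. Any $k$ summands have the same joint law in both models, so the cumulants of $Z_y$ agree up to order $k$.

We use the following bound of Féray, Méliot and Nikeghbali [14, Section 9]. Suppose that $n$ real variables are bounded in modulus by $b$ and have a dependency graph of degree at most $\Delta'$, meaning that disjoint sets with no edge between them are independent. Then the $r$-th cumulant of their sum has modulus at most

$$2^{r-1}r^{r-2}\,n\,(\Delta'+1)^{r-1}b^r.$$

With the graph of rows from Lemma 4, this gives $|\kappa_r(Z_y)|\le m\,r!\,(C_1|y|)^r$ in both models.

For $|y|\le1/(2C_1)$, the cumulant series converge. By the identity theorem they are logarithms of $f(y)$ and $\tilde f(y)$. Their real parts are nonpositive, so

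$$|f(y)-\tilde f(y)|\le2m\sum_{r>k}(C_1|y|)^r\le2m(2C_1|y|)^k.$$

For larger $y$ the last expression exceeds $2$, so it bounds $|f-\tilde f|$ everywhere.

Since $k\le m/4$, Bernoulli's inequality gives

$$(1+c|y|^2)^{m/8}\ge\Big(\frac{cm|y|^2}{4k}\Big)^{k/2}.$$

For large $m$, (9) and Fourier inversion show that both distance vectors have densities, which differ everywhere by at most

$$Cm(Ck/m)^{k/2}\int(1+c|y|^2)^{-m/8}\,dy\le Cm(Ck/m)^{k/2}.$$

Both densities are supported in $[0,Cm]^{\binom J2}$, and the lemma follows. $\square$

*Proof of Theorem 1(b,c).* Let $\eta$ be the total variation distance in Lemma 5. Translations of each torus act transitively by isometries and preserve its law. So the squared distance from any point of the torus to a random point has the same continuous distribution function $\Phi$. The two functions $\Phi$ differ by at most $\eta$.

By exchangeability, $\nu_{n,J}$ has density

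$$\binom{n-1}{J-1}\Big(1-\Phi\big(\max_{j\le J}|X_j-X_1|^2\big)\Big)^{n-J}$$

with respect to $\nu_{J,J}$. Consequently,

$$\operatorname{TV}\big(\nu_{n,J}(\mu),\nu_{n,J}(\mu')\big)\le n^J\eta\le Cn^Jm^{J^2}(Ck/m)^{k/2}.$$

Recall that $m\le d\le2m$. For (b), let $\beta\to\infty$ and take a fixed $k\ge2(aJ+J^2+a)$. For (c), we have $\beta=\lfloor m/2\rfloor$ and can take $k=\lfloor c'm\rfloor$, with $c'\le1/10$ so small that $Ck/m\le e^{-2}$. The bound becomes $Cn^Jm^{J^2}e^{-k}$, which is $O(e^{-cd})$ for $n\le e^{cd}$ and small $c$. $\square$

The $n-1$ distances from one point to all the others are independent on these tori. Their two joint laws are therefore within $n\eta$ of each other. For statistics that use only distances to the center, as IDEA does, the conclusions thus hold even when the number of neighbors grows with $n$.

## 4 Conclusions and Future Works

For locally dependent signals, hyperfiniteness decides whether neighborhood statistics of polynomial size subsamples determine the intrinsic dimension. When they do, subsamples of bounded size already suffice, and the estimator runs in polynomial time. On expanders, the exponential limitation anticipated in [10] holds for the expected trend curve of every bounded statistic of a fixed number of neighbors.

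The integer $J$, and with it the exponent in Corollary 1, comes from a compactness argument and may be very large, so we make no claim about practical performance. The negative results concern the laws of neighborhoods and do not exclude algorithms of other kinds. Finally, our statistic uses all mutual distances in a subsample, and does not justify the particular fitting function of [22]. It remains open whether distances to the center alone suffice on every hyperfinite family.

## References

1. Alon, N., Seymour, P., Thomas, R.: A separator theorem for nonplanar graphs. J. Amer. Math. Soc. 3, 801–808 (1990)
2. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
3. Bartholdi, L.: Amenability of groups is characterized by Myhill's theorem (with an appendix by D. Kielak). J. Eur. Math. Soc. 21, 3191–3197 (2019)
4. Binnie, J.A.D., Dłotko, P., Harvey, J., Malinowski, J., Yim, K.M.: A survey of dimension estimation methods. arXiv:2507.13887 (2025)
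5. Block, A., Jia, Z., Polyanskiy, Y., Rakhlin, A.: Intrinsic dimension estimation using Wasserstein distances. arXiv:2106.04018 (2021)
6. Camastra, F., Vinciarelli, A.: Estimating the intrinsic dimension of data with a fractal-based method. IEEE Trans. PAMI 24, 1404–1407 (2002)
7. Capelli, R.: Derivation of the sample-size scaling of TWO-NN intrinsic-dimension estimates from molecular dynamics trajectories. arXiv:2609.04914 (2026)
8. Ceruti, C., Bassis, S., Rozza, A., Lombardi, G., Casiraghi, E., Campadelli, P.: DANCo: an intrinsic dimensionality estimator exploiting angle and norm concentration. Pattern Recognition 47, 2569–2581 (2014)
9. Dutta, A., Dey, R., Sargsyan, D., Cabrera, J.: Bias-corrected maximum-likelihood estimation of intrinsic dimension. arXiv:2612.38040 (2026)
10. Eckmann, J.P., Ruelle, D.: Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. Physica D 56, 185–187 (1992)
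11. Elek, G.: The combinatorial cost. Enseign. Math. 53, 225–235 (2007)
12. Erba, V., Gherardi, M., Rotondo, P.: Intrinsic dimension estimation for locally undersampled data. arXiv:1906.07670 (2019)
13. Facco, E., d'Errico, M., Rodriguez, A., Laio, A.: Estimating the intrinsic dimension of datasets by a minimal neighborhood information. Sci. Rep. 7, 12140 (2017)
14. Féray, V., Méliot, P.-L., Nikeghbali, A.: Mod-φ convergence, I: Normality zones and precise deviations. arXiv:1304.2934; book version, Springer (2016)
15. Gallager, R.G.: Low-density parity-check codes. IRE Trans. Inf. Theory 8, 21–28 (1962)
16. Giraitis, L., Surgailis, D.: Multivariate Appell polynomials and the central limit theorem. In: Dependence in Probability and Statistics, pp. 21–71. Birkhäuser (1986)
17. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51, 1261–1282 (2005)
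18. Kim, J., Rinaldo, A., Wasserman, L.: Minimax rates for estimating the dimension of a manifold. arXiv:1605.01011 (2016)
19. Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. In: NeurIPS (2018)
20. Levina, E., Bickel, P.J.: Maximum likelihood estimation of intrinsic dimension. In: NIPS, pp. 777–784 (2005)
21. Newman, I., Sohler, C.: Every property of hyperfinite graphs is testable. SIAM J. Comput. 42, 1095–1112 (2013)
22. Rozza, A., Lombardi, G., Rosa, M., Casiraghi, E., Campadelli, P.: IDEA: Intrinsic dimension estimation algorithm. In: ICIAP (2011)
23. Schramm, T., Wein, A.S.: Computational barriers to estimation from low-degree polynomials. Ann. Statist. 50, 1833–1858 (2022)
24. Wu, Y., Verdú, S.: MMSE dimension. IEEE Trans. Inf. Theory 57, 4857–4879 (2011)
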